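# Finite Saturation of Constrained Horn Clauses over the Reals Can Depend on the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundancy for Horn clauses with linear arithmetic constraints is defined from a well-order of the numbers. We ask when some choice of this well-order gives a clause set a finite saturation under ordered resolution, without selection and with full semantic redundancy. For predicate-based literal orders, this problem is $\Sigma^1_2$-complete over the integers and the rationals, and $\Sigma^2_1$-complete over the reals. For one explicit clause set over the reals, the answer is yes exactly if the continuum hypothesis holds. The well-order becomes irrelevant if redundancy is tested on inferences, or if the input may be replaced by an equivalent set. For atom-based literal orders, the hardness results persist even with both relaxations.

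## 1 Introduction

Constrained Horn clauses are a common target language for program verification [5]. One way to solve them is to apply hierarchic ordered resolution [2] until every new clause is redundant. Bromberger, Leutgeb and Weidenbach [6] showed that a finite satisfiable set saturated in this way yields linear arithmetic formulas for its least model.

Their setting has a parameter that leaves no trace in the model. A clause is redundant if it follows from smaller clauses, and comparing clauses requires a well-order of $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. They fix an arbitrary one and note that for $\mathbb R$ its existence rests on the axiom of choice. Neither their inference rule nor their model depends on it. We ask: *does the well-order affect whether a finite saturation exists, and when is there a suitable one?*

We show that the existence of a suitable order is as hard as its definition permits. It is $\Sigma^1_2$-complete over $\mathbb Z$ and $\mathbb Q$, and $\Sigma^2_1$-complete over $\mathbb R$ (Theorem 16). Two predicates and clauses with a single body atom suffice. This has three consequences (Corollary 17). First, an explicit clause set over $\mathbb R$ has a finite saturation for some order if and only if the continuum hypothesis (CH) holds. Second, some clause sets over $\mathbb Z$ can be saturated, but not with any computable well-order. Third, finite saturability over $\mathbb R$ and over $\mathbb Q$ are incomparable. Thus the detour through $\mathbb Q$, suggested in [6] to avoid choice, can lose termination.

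We also locate the cause. The calculus of [6] compares the signs of literals before their arguments, and it tests redundancy against the conclusion of an inference. If the test is made against the negative premise, as by Bachmair and Ganzinger [1], the well-order no longer affects whether a terminating run exists (Corollary 23). It is also irrelevant if the input may be replaced by an equivalent set. Here we obtain a converse to the model construction of [6]: a semantic characterization of the satisfiable Horn theories with a finite saturated presentation (Theorem 22). But if arguments are compared before signs, as is usual, the completeness results and the CH example survive both relaxations, with a single predicate.

These results concern full semantic redundancy, which provers only approximate. We allow neither selection functions nor new predicate symbols. Our hard clause sets are trivially satisfiable, so the difficulty lies in saturation alone.

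Apart from [6], the closest work is by Basin and Ganzinger [3], who relate saturation under a given order to locality of proofs. Proposition 11 uses a locality argument of this kind. Chevalier and Kourjieh [7] extract an order of finite complexity from a given atom order during saturation. Weiser, Esen and Rümmer [14] obtain least models from hyper-resolution with subsumption. We know of no earlier classification of the existence of a saturating well-order. Our encodings draw on known ideas: unary predicates make additive arithmetic very expressive [10, 11], and clauses with explicit well-foundedness conditions [4] lead into the analytical hierarchy [13]. The combinatorial form of CH that we use is due to Erdős (see [9]) and builds on [8].

Section 2 fixes notation. Section 3 proves the hardness results, Section 4 treats the cases where the well-order is irrelevant, and Section 5 concludes.

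## 2 Preliminaries and Notation

We work in ZFC and largely follow the notation of [6].

### 2.1 Horn Clauses with Linear Arithmetic

The universe $\mathcal U$ is $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, and $\mathcal U_+$ is its non-negative part. A *constrained clause* $\Lambda\parallel C$ consists of a conjunction $\Lambda$ of linear arithmetic atoms and a multiset $C$ of uninterpreted literals whose arguments are variables. Constants are rational, and integral if $\mathcal U=\mathbb Z$. All clauses are Horn. We write $\Gamma\to H$ for a clause with *body* $\Gamma$ and *head* $H$, and $\Gamma\to\bot$ if there is no head.

Terms inside literals abbreviate equations in the constraint. An arbitrary quantifier-free constraint abbreviates the finite set of clauses obtained from its disjunctive normal form.

An *instance* of $\Lambda\parallel C$ is a ground clause $C\beta$, where $\beta$ assigns values in $\mathcal U$ to all variables and satisfies $\Lambda$. An *interpretation* is a set of ground atoms. It satisfies a clause set if it satisfies all its instances.

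A subset of $\mathcal U$ that is definable in linear arithmetic with parameters is a finite union of intervals if $\mathcal U\neq\mathbb Z$, and is eventually periodic if $\mathcal U=\mathbb Z$. In particular, *the set $\{1,2,4,\dots\}$ of powers of two is not definable*.

### 2.2 Orders

An *order* $\prec$ is given by a total precedence on the predicates and a well-order $\lhd$ of $\mathcal U$. We extend $\lhd$ lexicographically to tuples. Ground atoms are compared by predicate and then by arguments. For ground literals we consider two schemes, in both of which the positive sign is the smaller one:

- *Predicate-based* orders compare the predicate, then the sign, then the arguments [6].
- *Atom-based* orders compare the predicate, then the arguments, then the sign [1].

Ground clauses are well-ordered by the multiset extension. Orders are predicate-based unless stated otherwise.

### 2.3 Resolution, Redundancy and Saturation

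A *resolvent* of $\Lambda_1\parallel C_1\lor A_1$ and $\Lambda_2\parallel C_2\lor\neg A_2$ is $(\Lambda_1,\Lambda_2\parallel C_1\lor C_2)\sigma$. Here the premises are renamed apart, $\sigma=\operatorname{mgu}(A_1,A_2)$, and each resolved literal is maximal in its clause by predicate and sign. This is the rule of [6]: a grounding that identifies all variables makes every such literal maximal.

**Definition 1 (Saturation).** A clause set $M$ *covers* a ground clause $C$ if the instances $D\preceq C$ of $M$ entail $C$. It *strictly covers* $C$ if the instances $D\prec C$ do. It is *(strictly) saturated* if it (strictly) covers all instances of all its resolvents.

In [6], ground clauses retain their constraint literals, which lie below all other literals and hence only break ties. So saturation in the sense of [6] is implied by strict saturation and implies saturation. Our positive statements use the strict notion and our negative statements the weak one. Both therefore apply to [6].

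**Definition 2 (Finite Saturation).** A *finite saturation* of $N$ is a finite saturated set $M$ over the predicates of $N$ such that $N\models M$ and $M$ covers every instance of $N$.

Covering is transitive. Hence any finite run that adds consequences, deletes redundant clauses and stops at a saturated set produces a finite saturation.

**Definition 3 (Inference Saturation [1]).** Let $\prec$ be predicate-based or atom-based. A *ground inference* from $M$ has as premises instances $D\lor A$ and $C\lor\neg A$ of $M$, where $A$ is strictly largest in the first and $\neg A$ is largest in the second. The set $M$ is *inference-saturated* if the conclusion $D\lor C$ always follows from the instances of $M$ smaller than $C\lor\neg A$.

For predicate-based orders, the conclusion is an instance of a resolvent and is smaller than the second premise. So saturated sets are inference-saturated.

### 2.4 Complexity Classes

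A $\Sigma^1_2$ formula has the form $\exists X\,\forall Y\,\psi$, with $X,Y\subseteq\mathbb N$ and $\psi$ arithmetical. A $\Sigma^2_1$ formula has the form $\exists\mathcal X\,\psi$, with $\mathcal X\subseteq2^{\mathbb N}$ and $\psi$ a formula of second-order arithmetic with a predicate for $\mathcal X$. The same names denote the sets of natural numbers so definable. Completeness refers to computable many-one reductions.

## 3 Order Dependence

We first introduce a kind of requirement on well-orders and encode it in clause sets. We then determine what such requirements can express.

**Definition 4 (Descent Problem).** A *descent problem* is a quantifier-free linear arithmetic formula $S(\vec t,\vec z)$ that defines an irreflexive relation on $\mathcal U_+^k$. If $S(\vec t,\vec z)$ holds, then $\vec t$ is a *source* and $\vec z$ is a *successor* of it. A well-order *solves* $S$ if every source $\vec t$ has a successor $\vec z\lhd\vec t$. Otherwise there is a *trap*: a source all of whose successors are larger than it.

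Call a well-order of $\mathcal U$ *regular* if $-m\lhd-2m$ for all $m\ge1$. Every well-order of $\mathcal U_+$ extends to a regular one: append the negative numbers $x$, sorted by $\lfloor|x|\rfloor$, with ties broken by any well-order. So a solvable problem has a regular solution.

**Example 5 (Parallelograms).** Call $(x_1,x_2,x_3,x_4)$ a *parallelogram* if
$$1\le x_1<x_2<x_3<x_4<x_1+1\quad\text{and}\quad x_1+x_4=x_2+x_3 .$$
The problem $S_{\mathrm{CH}}$ on $\mathbb R_+^4$ has two kinds of sources. For $x\ge1$, the tuple $(x,0,0,0)$ has the successors $(x+1,0,0,0)$ and $(x,x,0,0)$. A parallelogram has the four successors obtained by replacing one entry by $0$. Thus $\lhd$ solves $S_{\mathrm{CH}}$ if and only if

1. every $x\ge1$ satisfies $x+1\lhd x$ or $x\lhd0$, and
2. every parallelogram has an entry $x_i$ with $0\lhd x_i$.

**Definition 6 (Clause Sets of a Descent Problem).** Let $\theta$ be the constraint
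$$S(\vec t,\vec z)\land\big(\vec u\approx\vec t\lor S(\vec t,\vec u)\big)\land m\ge1,$$
and consider the clauses
$$
\begin{array}{rcll}
\theta&\parallel&Q(\vec u,\vec t,-2m)\to Q(\vec z,\vec t,-m)&(C_1)\\
\theta&\parallel&Q(\vec u,\vec t,-m)\to P(\vec t,-m)&(C_2)\\
m\ge1&\parallel&P(\vec t,-2m)\to P(\vec t,-m)&(C_3)\\
m\ge1&\parallel&P(\vec t,m)\to Q(\vec t,\vec t,m)&(C_4)\\
m\ge1&\parallel&Q(\vec t,\vec t,2m)\to Q(\vec t,\vec t,m)&(C_5)\\
\top&\parallel&Q(\vec z,\vec t,-1)\to\bot&(C_6)
\end{array}
$$
We set $N_S:=\{C_1,\dots,C_5\}$ and $N'_S:=\{C_1,C_6\}$.

The last argument is a counter that is repeatedly halved. At a trap, a saturated set will have to record all iterated halvings explicitly, which finitely many clauses cannot do. The clauses $C_4$ and $C_5$ only serve to exclude the precedence $P\prec Q$.

**Proposition 7.** $S_{\mathrm{CH}}$ is solvable if and only if CH holds.

*Proof.* We adapt Erdős's argument [9]. Assume CH. By Erdős and Kakutani [8], $\mathbb R\setminus\{0\}$ is then a countable union of $\mathbb Q$-linearly independent sets. Giving $0$ its own color, we get $c\colon[0,1)\to\mathbb N$ such that no four distinct numbers of one color satisfy $x_1+x_4=x_2+x_3$. Let $\nu\colon\mathbb N\to\mathbb N$ take every value infinitely often, and put
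$$A:=\{2n+r\mid n\in\mathbb N,\ n\ge1,\ r\in[0,1),\ c(r)=\nu(n)\}.$$
Points of $A$ at distance less than $1$ have the same $n$, so no parallelogram lies within $A$. For $x\ge1$ there is a least $d(x)\in\mathbb N$ with $x+d(x)\in A$. Give rank $0$ to $A\cup(0,1)$, rank $1$ to the number $0$, and rank $1+d(x)$ to every other $x\ge1$. Any well-order that respects these ranks satisfies conditions 1 and 2.

Now assume that CH fails and that $\lhd$ is a solution. By condition 1 and well-foundedness, each $x\in[1,2)$ has a least $c(x)\in\mathbb N$ with $x+c(x)\lhd0$. Choose disjoint $X,Y\subseteq[\frac12,1)$ of sizes $\aleph_1$ and $\aleph_2$ whose union is $\mathbb Q$-linearly independent. For each $y\in Y$ there are $x<x'$ in $X$ and $j\in\mathbb N$ with $c(x+y)=c(x'+y)=j$. There are only $\aleph_1$ triples $(x,x',j)$, so some $y<y'$ share one. The distinct numbers
$$x+y+j,\quad x+y'+j,\quad x'+y+j,\quad x'+y'+j$$
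form a parallelogram when sorted, and all of them are $\lhd0$. This contradicts condition 2. ∎

Next, we show that a solution makes both clause sets saturated.

**Proposition 8.** Let $\lhd$ be a regular solution of $S$. Then $N_S$ is strictly saturated for the precedence $Q\prec P$, and $N'_S$ is inference-saturated for the atom-based order.

*Proof.* Suppose $\theta$ holds for $\vec t,\vec u,\vec z,m$, and put $A:=Q(\vec u,\vec t,-2m)$. Then $\vec t$ has a successor $\vec z^{\,*}$ with
$$B^*:=Q(\vec z^{\,*},\vec t,-m)\prec A .$$
If $\vec u=\vec t$, take a successor smaller than $\vec t$. Otherwise take $\vec z^{\,*}=\vec u$ and use regularity. In both cases $A\to B^*$ is an instance of $C_1$.

In $N_S$, only $C_2$ has a positive maximal literal. Its resolvents with $C_4$ have no instances. Its resolvents with $C_3$ have instances $A\to P(\vec t,-m)$, with $A$ as above. Such an instance follows from $A\to B^*$ and the instance $B^*\to P(\vec t,-m)$ of $C_2$. Both are strictly smaller.

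In $N'_S$, a ground inference has premises $A\to B$ and $B\to H$, where $B=Q(\vec z,\vec t,-m)\succ A$ and $H$ is an atom or $\bot$. Since $\vec z^{\,*}$ is a successor of $\vec t$, the clause $B^*\to H$ is also an instance of $N'_S$. The conclusion follows from $A\to B^*$ and $B^*\to H$. Both are smaller than $B\to H$, because $B^*\prec A\prec B$. ∎

For the converse we must exclude every finite saturation, whatever consequences it contains.

**Proposition 9.** Let $N$ have two predicates $X\prec Y$ and only instances of the form $A\to B$ with atoms $A,B$. View these as the edges of a graph. For $m\in\mathcal U$ with $m\ge1$, let $A_m=X(\vec a,\varepsilon m)$ and $B_m=Y(\vec b,\varepsilon m)$, where $\vec a$, $\vec b$ and $\varepsilon=\pm1$ are fixed. Suppose that for all such $m$:

1. $A_m\to B_m$ and $B_{2m}\to B_m$ are edges;
2. every atom reachable from $B_m$, and every $Y$-atom reachable from $A_m$, is $B_{m/2^i}$ for some $i\in\mathbb N$;
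3. every $X$-atom reachable from $A_m$ is $\succeq A_m$.

Then $N$ has no finite saturation for $\prec$.

*Proof.* Let $M$ be a finite saturation. The atoms reachable from any given set form a model of $N$. Since $N\models M$, every instance of $M$ has a head, and this head is reachable from one of its body atoms.

Suppose $M$ covers $A\to B$, where $A\ne B$. Close $\{A\}$ under the instances of $M$ that are $\preceq(A\to B)$. The closure satisfies these instances, so it contains $B$. An instance that first adds $B$ has the form
$$(\Gamma\to B)\preceq(A\to B),\tag{1}$$
where $\Gamma$ is non-empty and its atoms are reachable from $A$ and different from $B$. We use this twice.

First, $M$ covers $B_{2j}\to B_j$. In (1), $B_j$ is reachable from an atom of $\Gamma$, which by condition 2 must be $B_{2j}$. Any further literal would violate the inequality. So $B_{2j}\to B_j$ is an instance of $M$.

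Second, suppose $M$ covers $A_m\to B_j$. In (1), all atoms of $\Gamma$ are $\succeq A_m$, by condition 3 and $X\prec Y$. Hence $\Gamma=\{A_m\}$, and $A_m\to B_j$ is an instance of $M$.

In particular, $A_m\to B_m$ is an instance of $M$. If $A_m\to B_{2j}$ is an instance of $M$ and $j\ge1$, then $A_m\to B_j$ is an instance of a resolvent of $M$. It is therefore covered, and so it is an instance of $M$. By induction, $A_m\to B_1$ is an instance of $M$ whenever $m$ is a power of two. By condition 2, this holds for no other $m$. But $M$ is finite, so the set of these $m$ is definable with parameters $\vec a,\vec b$. This is a contradiction. ∎

**Proposition 10.** If $N_S$ has a finite saturation for $\prec$, then $Q\prec P$ and $\lhd$ solves $S$.

*Proof.* If $P\prec Q$, apply Proposition 9 with $A_m=P(\vec0,m)$ and $B_m=Q(\vec0,\vec0,m)$. Only $C_4$ and $C_5$ give edges at atoms with a positive counter, so the three conditions hold.

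If $Q\prec P$ and $\vec t$ is a trap, take $A_m=Q(\vec t,\vec t,-m)$ and $B_m=P(\vec t,-m)$. Now only $C_1$, $C_2$ and $C_3$ matter, and conditions 1 and 2 are immediate. Any other $Q$-atom reachable from $A_m$ begins with a successor of $\vec t$. It is therefore larger than $A_m$, which gives condition 3. ∎

**Proposition 11.** If a finite set $M$ equivalent to $N'_S$ is inference-saturated for the atom-based order, then $\lhd$ solves $S$.

*Proof.* Suppose $\vec t$ is a trap. For $m\ge1$ put
$$A_m:=Q(\vec t,\vec t,-m),\qquad V_m:=\{A_m\}\cup\{Q(\vec z,\vec t,y)\mid S(\vec t,\vec z),\ y\in\mathcal U\}.$$
All atoms of $V_m$ are $\succeq A_m$. Let $Z$ be the set of $m\ge1$ for which some instance of $M$ has no body atom other than $A_m$ and no head in $V_m$. This set is definable with parameters $\vec t$. We obtain a contradiction by showing that it is the set of powers of two.

If $m$ is not a power of two, the closure of $\{A_m\}$ under $C_1$ satisfies $C_6$. It is thus a model of $M$ that contains $A_m$ and lies within $V_m$. Hence $m\notin Z$.

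If $m$ is a power of two, then $N'_S\models\neg A_m$. Define an interpretation $I$ by recursion along $\prec$. It contains $A_m$ and no smaller atom. It contains $B\succ A_m$ if and only if $M$ has an instance $\Gamma\to B$ whose body atoms are in $I$ and smaller than $B$. Since $I$ is not a model of $M$, there is a least instance $C$ that is false in $I$.

Let $B\in I$ be the largest body atom of $C$, or $A_m$ if the body is empty. A head $\succeq B$ would be in $I$, so the head of $C$ is absent or smaller than $B$. If $B\succ A_m$, there is a ground inference between $C$ and the instance that put $B$ into $I$. Its conclusion is false in $I$, yet follows from instances smaller than $C$, which are true in $I$. This is impossible. So $B=A_m$, and $C$ shows that $m\in Z$. ∎

It remains to determine the expressive power of descent problems. We use two intermediate languages.

**Definition 12 (Order Sentences and WF-Sentences).** An *order sentence* is $\forall\vec x\,\chi$, where the variables range over $\mathcal U_+$ and $\chi$ is a Boolean combination of linear arithmetic atoms and atoms $x\lhd y$. It is *satisfiable* if it holds for some well-order of $\mathcal U_+$.

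Let $\mathfrak B$ be $(\mathbb N,0,s)$, with the successor function $s$, if $\mathcal U\ne\mathbb R$. For $\mathcal U=\mathbb R$ let $\mathfrak B$ be $(2^{\mathbb N},0,s_0,s_1)$, where $0$ is the zero sequence and $s_a$ prepends the bit $a$. A *wf-sentence* asserts that there are relations on $\mathfrak B$ that satisfy a given universal first-order sentence, and of which certain designated ones are well-founded. A designated relation $E(\vec x,\vec y)$ compares tuples of equal length and is read as "$\vec x$ is below $\vec y$".

Terms with non-negative values may be used under $\lhd$, since further universal variables can name them.

**Proposition 13.** From an order sentence one can compute a descent problem that is solved by exactly the well-orders that satisfy the sentence.

*Proof.* Replace $\neg(x\lhd y)$ by $x\approx y\lor y\lhd x$ in a conjunctive normal form. The conjuncts, numbered $j=1,2,\dots$, become
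$$\Lambda_j(\vec x)\to u_1\lhd v_1\lor\dots\lor u_l\lhd v_l ,$$
where the $u_i,v_i$ are among $\vec x$ and depend on $j$. Padding with false atoms $x\lhd x$ gives all conjuncts the same $l\ge1$.

If some $\Lambda_j\land\bigwedge_iu_i\approx v_i$ has a non-negative solution, the sentence is unsatisfiable. This is decidable, and we then output the two-cycle on $\{0,1\}$.

Otherwise, the sources are the tuples $(v_1,\dots,v_l,\vec x,j)$ with $\vec x\ge0$ and $\Lambda_j(\vec x)$. For each $i$ with $u_i\ne v_i$, replacing the $i$-th entry by $u_i$ gives a successor. There is at least one such $i$, and its successor is smaller than the source exactly if $u_i\lhd v_i$. ∎

**Proposition 14.** From a wf-sentence one can compute an order sentence that is satisfiable if and only if the wf-sentence is true.

*Proof.* Let $k\ge1$ bound all arities, and put $b:=2^{k+1}$. Let $D:=\mathbb N$ if $\mathcal U=\mathbb Z$, and $D:=[0,b-1]\cap\mathcal U$ otherwise. We proceed in three steps.

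*Step 1: auxiliary symbols.* We may use finitely many extra symbols, each for a subset of $D$ or a well-order of $D$. For $p$ symbols and $1\le i\le p$, put $e_i(x):=px+i$ if $\mathcal U=\mathbb Z$, and $e_i(x):=x+ib$ otherwise. The images $e_i(D)$ are disjoint and avoid $0$. Read $X_i(x)$ as $e_i(x)\lhd0$, and $x<_iy$ as $e_i(x)\lhd e_i(y)$.

Every $\lhd$ then induces subsets and well-orders of $D$. Conversely, every choice of these is induced by some $\lhd$. List the images of the chosen subsets first, then $0$, then the images of the chosen well-orders, and then the rest.

*Step 2: a copy of $\mathfrak B$.* We define a subset $K\subseteq D$ by universal axioms over $D$.

For $\mathbb Z$, let $K=\{b^n\mid n\in\mathbb N\}$, with initial element $1$ and $s(x)=bx$. It is the only set with $K(1)$, $\neg K(0)$, $K(bx)\leftrightarrow K(x)$, and $K(bx+j)\to bx+j\approx1$ for $0<j<b$.

For $\mathbb Q$, let $K=\{b^{-n}\mid n\in\mathbb N\}$, with initial element $1$ and $s(x)=x/b$. It is the only set with $\neg K(0)$, $K(x)\leftrightarrow x\approx1$ for $x>1/b$, and $K(x/b)\leftrightarrow K(x)$ for $x\le1$.

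For $\mathbb R$, we want $K^*=\{\sum_{n\ge1}a_nb^{-n}\mid a_n\in\{0,1\}\}$, with the constant $0$ and $s_a(x)=(x+a)/b$. Put $J:=[0,1/(b-1)]$. The intervals $s_0(J)$ and $s_1(J)$ are disjoint subsets of $J$. The axioms are, for $a\in\{0,1\}$,
$$
\begin{aligned}
&K(x)\to x\in s_0(J)\cup s_1(J),\\
&x\in J\to\big(K(s_ax)\leftrightarrow K(x)\big),\\
&x\in J\land\neg K(x)\to x<_Ks_ax,
\end{aligned}
$$
where $<_K$ is an auxiliary well-order. By the first two axioms, digits can be removed from an element of $K$ forever, so $K\subseteq K^*$. An element $x\in K^*\setminus K$ equals $s_ax'$ for some $x'\in K^*\setminus K$ with $x'<_Kx$. By well-foundedness there is no such element, so $K=K^*$.

Conversely, $K^*$ satisfies the first two axioms. For $x\in J\setminus K^*$ there is a largest $n$ such that $x$ lies in some $s_{a_1}\cdots s_{a_n}(J)$. Applying $s_a$ increases this $n$ by one. So a well-order $<_K$ that respects $n$ satisfies the third axiom.

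*Step 3: relations.* For $l\le k$, code $(x_0,\dots,x_{l-1})\in K^l$ by the linear term $\langle\vec x\rangle:=\sum_i2^ix_i\in D$. Elements of $K$ have base-$b$ digits $0$ and $1$. So the sum has no carries, and its digits are less than $2^k<b-1$. This expansion is unique, and bit $i$ of each digit is the corresponding digit of $x_i$. The coding is therefore injective on $K^l$.

Now relativize the universal sentence to $K$, and replace each $R(\vec x)$ by $X_R(\langle\vec x\rangle)$ for an auxiliary set $X_R$. For each designated $E$, add for tuples over $K$ the axiom
$$X_E(\langle\vec x,\vec y\rangle)\to\langle\vec x\rangle<_E\langle\vec y\rangle .$$
This translation is correct because a relation is well-founded exactly if it is contained in a well-order. ∎

**Proposition 15.** From a $\Sigma^1_2$ sentence (if $\mathcal U\ne\mathbb R$) or a $\Sigma^2_1$ sentence (if $\mathcal U=\mathbb R$) one can compute an equivalent wf-sentence.

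*Proof.* By the tree normal form [12], a $\Sigma^1_2$ sentence says that for some $X\subseteq\mathbb N$ a tree $T^X\subseteq\mathbb N^{<\mathbb N}$, computable uniformly from $X$, is well-founded. Take a register machine with oracle $X$ that accepts $(\sigma,\tau)$ exactly if both numbers code nodes of $T^X$ and $\sigma$ properly extends $\tau$.

Use a relation for $X$, a designated relation $E$, and one relation per instruction that holds the input and the register contents. A universal sentence over $\mathfrak B$ says that the instruction relations contain the initial configurations and are closed under steps, and that $E$ contains all inputs of accepting configurations. Every such $E$ contains the accepted pairs, and these form a possible $E$. So $E$ can be well-founded exactly if $T^X$ is.

Now let $\mathfrak B=(2^{\mathbb N},0,s_0,s_1)$, and identify $n\in\mathbb N$ with $s_1^n0$. These elements form the only set $\mathrm{Nat}$ with
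$$\mathrm{Nat}(0),\quad\mathrm{Nat}(s_1x)\leftrightarrow\mathrm{Nat}(x),\quad\mathrm{Nat}(s_0x)\to x=0,\quad\mathrm{Nat}(x)\to s_1x\ne x .$$
The graphs of addition and multiplication are determined by their recursion equations. So is the relation $\mathrm{Bit}(y,n)$, which says that bit $n$ of $y$ is $1$. A $\Sigma^2_1$ sentence therefore asserts that some relations on $\mathfrak B$ satisfy a first-order sentence. By naming subformulas with new relations, we may assume that this sentence is a conjunction of universal sentences and sentences $\forall\vec x\,\exists y\,R(\vec x,y)$.

Replace each of the latter as follows. Introduce relations $F$, $W$ and a designated relation $E$, with the universal axioms $W(\vec x,y,0)$ and
$$
\begin{aligned}
&\mathrm{Nat}(n)\land W(\vec x,y,n)\land\neg R(\vec x,y)\land\big(F(\vec x,n)\leftrightarrow\mathrm{Bit}(y,n)\big)\\
&\qquad\to W(\vec x,y,s_1n)\land E\big((\vec x,y,s_1n),(\vec x,y,n)\big).
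\end{aligned}
$$
Suppose these hold with $E$ well-founded. Given $\vec x$, let $y$ be the sequence with bits $F(\vec x,\cdot)$. Then $R(\vec x,y)$ holds, since otherwise $E$ has an infinite descending chain.

Conversely, choose a witness $y_{\vec x}$ for each $\vec x$, and let $F(\vec x,\cdot)$ be its bits. Let $W(\vec x,y,n)$ say that $n\in\mathbb N$ and that $y$ and $y_{\vec x}$ agree on their first $n$ bits. Let $E$ consist of the pairs $((\vec x,y,s_1n),(\vec x,y,n))$ with $y\ne y_{\vec x}$ and $W(\vec x,y,s_1n)$. The axioms hold, and $E$ is well-founded because distinct sequences differ at a finite position. ∎

Combining the propositions gives the main result.

**Theorem 16.** For a finite Horn clause set $N$, consider the following problems.

1. Does $N$ have a finite saturation for some predicate-based order?
2. Is $N$ equivalent to a finite Horn set, over the same predicates, that is inference-saturated for some atom-based order?

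Both are $\Sigma^1_2$-complete over $\mathbb Z$ and over $\mathbb Q$, and $\Sigma^2_1$-complete over $\mathbb R$. Hardness holds for clauses with one body atom, with two predicates in problem 1 and one predicate in problem 2.

*Proof.* Propositions 13–15 turn a sentence of the respective class into a descent problem $S$ that is solvable exactly if the sentence is true. By Propositions 8 and 10, $S$ is solvable exactly if $N_S$ is a positive instance of problem 1. By Propositions 8 and 11, the same holds for $N'_S$ and problem 2.

For membership, both problems ask for a finite set $M$, a precedence and a well-order $\lhd$. By propositional compactness, a ground clause follows from a set of ground clauses exactly if it follows from finitely many. So, apart from well-foundedness, all conditions quantify only over integers and finite sequences from $\mathcal U$.

For countable $\mathcal U$, these conditions are arithmetical in $\lhd$, and well-foundedness is $\Pi^1_1$. This gives $\Sigma^1_2$. For $\mathbb R$, all conditions, including the absence of descending sequences, are expressible in second-order arithmetic with a predicate for $\lhd$. This gives $\Sigma^2_1$. ∎

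**Corollary 17.** Call $N$ *saturable* if it has a finite saturation for some predicate-based order.

1. Over $\mathbb R$, the set $N_{S_{\mathrm{CH}}}$ is saturable if and only if CH holds. Likewise, problem 2 for $N'_{S_{\mathrm{CH}}}$ is equivalent to CH. If ZFC is consistent, it decides neither question.
2. Over $\mathbb Z$ and over $\mathbb Q$, some saturable set has no finite saturation for any hyperarithmetical well-order, and in particular for any computable one.
3. Some set is saturable over $\mathbb Q$ but not over $\mathbb R$, and some set is saturable over $\mathbb R$ but not over $\mathbb Q$.

*Proof.* Claim 1 follows from Propositions 7, 8, 10 and 11 and the independence of CH.

For claim 2, recall Kleene's theorem that $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets [12]. If such well-orders always sufficed, saturability would be $\Pi^1_1$ and hence not $\Sigma^1_2$-hard.

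For claim 3 it suffices to give descent problems. In Example 5, use pairs in place of quadruples, and replace parallelograms by the pairs $(x,y)$ with $1\le x<y<x+1$. An injective coloring of $[0,1)\cap\mathbb Q$ gives a solution over $\mathbb Q$, as in Proposition 7. A solution over $\mathbb R$ would give an injective coloring of $[1,2)$ by natural numbers, which is impossible.

For the other direction, define $f$ on $[1,2)$ by $f(x)=2x-1$ for $x<\frac32$ and $f(x)=2x-2$ otherwise. Apply Proposition 13 to the sentence
$$\forall x\,\big(1\le x<2\land x\lhd0\to x\lhd f(x)\land f(x)\lhd0\big).$$
Add the new source $\vec0$, with the successors $(z,0,\dots,0)$ for $1\le z<2$. In a solution, some such $z$ satisfies $z\lhd0$, and its orbit under $f$ is strictly $\lhd$-increasing. But $f$ is doubling modulo $1$, so rational orbits are eventually periodic. Hence there is no solution over $\mathbb Q$. An irrational orbit has no repetition, so over $\mathbb R$ we may take $z\lhd f(z)\lhd f^2(z)\lhd\dots\lhd0$, followed by all other numbers. ∎

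## 4 Order Independence

In this section orders are predicate-based, and the predicates and their precedence are fixed. We show that either relaxation from the introduction removes the dependence on $\lhd$. The idea is to start the model construction of [6] from an arbitrary interpretation of the lower predicates.

Let $M^{\prec P}$ and $M^{\preceq P}$ consist of the clauses of $M$ all of whose predicates are $\prec P$ and $\preceq P$, respectively. Split the clauses with largest predicate $P$ into $M_P^-$, where $P$ occurs in the body, and $M_P^+$, where it does not.

**Definition 18 (Extensible Set).** For an interpretation $J$ of the predicates below $P$, let $\delta_P^M(J)$ be $J$ together with the heads of all instances of $M_P^+$ whose bodies are true in $J$. The set $M$ is *extensible* if, for all $P$ and $J$,
$$J\models M^{\prec P}\quad\text{implies}\quad\delta^M_P(J)\models M_P^- .$$

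If $M$ is extensible, every model of $M^{\prec P}$ or $M^{\preceq P}$ extends, one predicate at a time, to a model of $M$.

**Example 19 (Repeating a Literal).** For $Q\prec P$, every $N_S$ is extensible. Indeed, $C_1$ ensures that the atoms produced by $C_2$ are closed under $C_3$, and $C_4$ holds vacuously. Now write the body atom of $C_3$ twice. Its resolvents then retain a negative $P$-literal, so all instances of $C_1$ and $C_2$ are smaller than them. The new set is equivalent to $N_S$ and strictly saturated for every well-order. It is not a finite saturation of $N_S$, because it does not cover the original $C_3$.

The next proof is the minimal counterexample argument of [1, 6], relative to $J$.

**Proposition 20.** A set $M$ that is inference-saturated for some well-order is extensible.

*Proof.* Let $J\models M^{\prec P}$ and $I:=\delta_P^M(J)$. Then $I\models M^{\prec P}\cup M_P^+$. Suppose some instance of $M_P^-$ is false in $I$, and let $C$ be the least one. All smaller instances of $M$ are true in $I$. The largest literal of $C$ is some $\neg P(\vec a)$, and $P(\vec a)$ is the head of an instance of $M_P^+$ whose body is true in $J$. The ground inference between these two clauses has a conclusion that is false in $I$. This conclusion cannot follow from instances smaller than $C$, a contradiction. ∎

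**Proposition 21.** Let $M$ be finite and extensible.

1. Adding finitely many iterated resolvents turns $M$ into a set $M^*$ that is inference-saturated for every well-order.
2. Some finite set $M^{**}$ equivalent to $M$ is strictly saturated for every well-order.

Both sets are computable from $M$.

*Proof.* For each $P$, start from $M_P^-$ and resolve repeatedly with $M_P^+$, keeping only the resolvents that still have $P$ in the body. Every step removes one $P$-atom from the body, so the process terminates. Let $M^*$ be $M$ together with the clauses kept. Note that $(M^*)_P^+=M_P^+$.

We claim that every discarded resolvent on $P$ follows from $M^{\prec P}\cup M_P^+$. Its instances have the form $\Gamma,\Gamma_1,\dots,\Gamma_r\to H$, where all body predicates are below $P$, the clause
$$\Gamma,P(\vec a_1),\dots,P(\vec a_r)\to H$$
is an instance of $M_P^-$, and each $\Gamma_i\to P(\vec a_i)$ is an instance of $M_P^+$. Let $I$ be a model of $M^{\prec P}\cup M_P^+$ that contains $\Gamma,\Gamma_1,\dots,\Gamma_r$, and let $J$ be its restriction to the predicates below $P$. Then $\delta_P^M(J)\subseteq I$, and $\delta_P^M(J)$ contains $\Gamma$ and all $P(\vec a_i)$. By extensibility, $H$ is an atom of $\delta_P^M(J)$, and hence of $I$. This proves the claim.

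Every instance of $M^{\prec P}\cup M_P^+$ is smaller than every ground clause with a negative $P$-literal. So the conclusion of a ground inference from $M^*$ either is itself a smaller instance of $M^*$ or, by the claim, follows from smaller instances. This proves part 1.

Obtain $M^{**}$ by writing, for every $P$, each negative $P$-literal in $(M^*)_P^-$ twice. An instance of a resolvent of $M^{**}$ on $P$ has the form $\neg P(\vec a)\lor R'$. Here $R$ is an instance of the corresponding resolvent of $M^*$, and $R'$ is $R$ with its negative $P$-literals doubled. If that resolvent was kept, then $R'$ is a strictly smaller instance of $M^{**}$. Otherwise, by the claim, $R'$ follows from the instances of $(M^{**})^{\prec P}\cup M_P^+$. These are all strictly smaller than $\neg P(\vec a)\lor R'$. ∎

**Theorem 22.** For a finite satisfiable Horn set $N$, a fixed precedence and predicate-based orders, the following are equivalent.

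1. $N$ is equivalent to a finite set that is inference-saturated for some well-order.
2. $N$ is equivalent to a finite set that is strictly saturated for every well-order.
3. $N$ is equivalent to a finite extensible set.
4. For every $P$, the class $\mathcal K_P$ of restrictions of models of $N$ to the predicates $\preceq P$ has two properties:
   - It is the class of models of a finite Horn set over these predicates.
   - There is a finite set $D_P$ of clauses with head predicate $P$ and body predicates below $P$ as follows. If $J$ is the restriction of a model of $N$ to the predicates below $P$, then applying $D_P$ to $J$ gives the least member of $\mathcal K_P$ with restriction $J$.

*Proof.* Propositions 20 and 21 give $1\Rightarrow3\Rightarrow2$, and $2\Rightarrow1$ was noted after Definition 3.

For $3\Rightarrow4$, let $M$ be the extensible set. Then $\mathcal K_P$ is the class of models of $M^{\preceq P}$. Take $D_P:=M_P^+$. The interpretation $\delta_P^M(J)$ lies in $\mathcal K_P$, and it is contained in every extension of $J$ that satisfies $M_P^+$.

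For $4\Rightarrow3$, let $M$ be the union of all the axiom sets and all the $D_P$. By leastness, $N\models D_P$, so $N\models M$. The axioms for the largest predicate give $M\models N$.

Now let $J\models M^{\prec P}$. Then $J$ is the restriction of a model of $N$. This follows from the axioms for the preceding predicate or, if $P$ is least, from the satisfiability of $N$. Let $J'\in\mathcal K_P$ result from applying $D_P$ to $J$, so that $J'\models M^{\preceq P}$. We have $J'\subseteq\delta_P^M(J)$ because $D_P\subseteq M_P^+$, and $\delta_P^M(J)\subseteq J'$ because $J'\models M_P^+$. Hence $\delta_P^M(J)=J'\models M_P^-$. ∎

With redundancy of inferences, the input does not have to be replaced.

**Corollary 23.** Suppose that, for some predicate-based order, a finite run from $N$ adds resolvents, deletes redundant clauses and ends in an inference-saturated set. Then finitely many resolution steps lead from $N$ to a set that is inference-saturated for the same precedence and every well-order.

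*Proof.* Let $M$ be the final set, and let $M'\supseteq M$ consist of all clauses of the run. These sets are equivalent, and $M$ is extensible by Proposition 20. If $J\models M'^{\prec P}$, then $\delta_P^M(J)$ extends to a model of $M$, and hence of $M'$. So it equals $\delta_P^{M'}(J)$ and satisfies $(M')_P^-$. Thus $M'$ is extensible, and part 1 of Proposition 21 applies. ∎

## 5 Conclusion

In the calculus of [6], the well-order of the numbers can decide whether a finite saturation exists. The existence of a suitable one is $\Sigma^1_2$-complete over $\mathbb Z$ and $\mathbb Q$, is $\Sigma^2_1$-complete over $\mathbb R$, and can be equivalent to CH (Theorem 16 and Corollary 17). Predicate-based orders nevertheless have an advantage over atom-based ones. Combined with redundancy of inferences, they make the well-order irrelevant to the existence of a terminating run (Corollary 23). The theories that they can present in saturated form have a description that mentions no well-order (Theorem 22).

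**Future Work.** Our reductions use predicates of unbounded arity, and the CH example uses arities nine and five. We do not know what happens for unary predicates or for difference constraints. Section 4 relies on least extensions, so a version for non-Horn clauses would need a different argument. Finally, extensibility is an undecidable-looking semantic condition whose exact complexity we have not determined. Decidable sufficient tests for it would give stopping criteria that never compare two numbers by a well-order.
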